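# When the L-Curve Selects the True Model: Sharp Thresholds for the Garrote and the Lasso

Claude

*Autonomous unpublished manuscript*

This article develops an asymptotic theory for the L-curve criterion, with the residual sum of squares plotted against the penalty on linear axes standardized over the whole path. The errors are sub-Gaussian with unknown variance. With a fixed number of strong components among a growing number of candidates, the point of maximal curvature selects exactly the true model, with probability tending to one. We prove this for the nonnegative garrote with undersmoothed, lightly penalized P-splines under limited concurvity, and for the lasso with $n^a$, $a>1$, independent Gaussian covariates. The common shortcut, the tangent of slope $-1$, behaves differently. For this garrote it is inconsistent when the number of covariates is fixed. When that number grows, it has a sharp selection threshold at the point where the signal energy equals the fitted noise energy. The same threshold governs prediction by the lasso and the additive group lasso with independent covariates and many more parameters than observations. Taking a square root on the vertical axis removes this threshold.

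KEY WORDS: Additive modeling; Lasso; L-curve; Nonnegative garrote; Oracle property; Phase transition

## 1. INTRODUCTION

The conclusion of a variable selection study often rests on one number read from a plot. Antoniadis, Gijbels, and Verhasselt (2012), for example, asked which of seven ingredients determine the slump flow of concrete. They fitted each effect with P-splines and applied the nonnegative garrote of Breiman (1995). They tuned it at the corner of the L-curve, the plot of lack of fit against penalty, and it retained water and slag. Their consistency theorem, like that of Yuan (2007), concerns a regularization parameter prescribed from the rate of the initial estimator. It does not say whether the corner finds the right variables.

We study this question in the additive model

$$Y_i=f_0+\sum_{j\in S}f_j(X_{ij})+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where $S$ is an unknown subset of $\{1,\dots,d\}$.

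The L-curve (Hansen 1992; Hansen and O'Leary 1993) is popular because it needs no noise level, degrees of freedom, or resampling. Its best known theory is negative. Bakushinskii (1984) showed that no rule ignoring the noise level converges for all perturbations of an ill-posed problem. For Tikhonov regularization, Vogel (1996) proved nonconvergence of the L-curve under white noise, and Hanke (1996) found failures for smooth solutions. Kindermann and Raik (2020) obtained convergence for a simplified criterion as the noise vanishes. The closest statistical work is the slope heuristic of Birgé and Massart (2007), which Arlot (2019) relates to elbow rules. Selection theory for additive models, as in Huang, Horowitz, and Wei (2010) and Wahl (2014), uses explicitly calibrated penalties. We know of no earlier theorem showing that an L-curve corner recovers the support of a sparse regression.

We prove such theorems for a fixed set $S$ of strong components and a growing $d$, under the design conditions of Section 3. The irrelevant covariates are what make the method work: they form a long flat arm of the curve, which sets the scale of the plot. Antoniadis, Gijbels, and Verhasselt (2012) described three ways of locating the corner, and these turn out to be different procedures. Maximal curvature is consistent for the garrote and the lasso. The tangent of slope $-1$ and the point nearest the origin have sharp thresholds for the garrote, which we determine.

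Section 2 defines the curve and gives exact formulas. Section 3 contains the asymptotic results, Section 4 gives examples, and Section 5 discusses their scope. All proofs are in the supplementary materials that follow.

## 2. THE L-CURVE

### 2.1 Garrote and Lasso Paths

We identify a component with the centered vector of its values at the design points, and $\|\cdot\|$ is the Euclidean or operator norm. All fits are centered, so the intercept only adds a constant to the residual sum of squares. We therefore write $Y=f+\varepsilon$ with $f=\sum_{j\in S}f_j$, and put $f_j=0$ for $j\notin S$. Consider

$$\hat g_\theta=\arg\min_g\ \tfrac12\|Y-g\|^2+\theta P(g). \tag{2}$$

The *garrote* with initial estimates $z_1,\dots,z_d$, and the *group lasso* with spaces $E_1,\dots,E_d$, use respectively

$$P(g)=\min\Big\{\sum_jc_j:\ g=\sum_jc_jz_j,\ c_j\ge0\Big\},\qquad P(g)=\min\Big\{\sum_j\|g_j\|:\ g=\sum_jg_j,\ g_j\in E_j\Big\}.$$

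Component $j$ is selected if $\hat c_j\ne0$, or $\hat g_j\neq0$. The lasso is the group lasso with $E_j$ spanned by a unit vector $x_j$. It can also be written as a garrote with the vectors $\pm x_j$.

In general, a *penalty* is the gauge of a compact convex set containing $0$, such that the cone $\{P<\infty\}$ is closed. It may depend on the data. Let $\hat Y$ be the projection of $Y$ on this cone, that is, the unregularized fit, and assume $\hat Y\ne0$. Put

$$T=P(\hat Y),\qquad R(t)=\min_{P(g)\le t}\|Y-g\|^2,\qquad \Delta=R(0)-R(T)=\|\hat Y\|^2,$$

and let $\hat g(t)$ attain $R(t)$. The *standardized L-curve* is

$$y(x)=\{R(xT)-R(T)\}/\Delta,\qquad 0\le x\le1 .$$

### 2.2 Locating the Corner

We compare four rules.

1. The *curvature rule* maximizes $y''/(1+y'^2)^{3/2}$.
2. The *slope rule* minimizes $x+y$, which gives the tangent of slope $-1$.
3. The *distance rule* minimizes $x^2+y^2$.
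4. The *root rule* minimizes $x+\sqrt y$.

The root rule is the modification proposed here. For an interpolating lasso it is the square-root lasso of Belloni, Chernozhukov, and Wang (2011), with the constant $\|\hat Y\|/T$ read from the curve.

We use the curvature rule for the garrote with linearly independent $z_j$ and for the lasso with a continuous design. These paths are unique and piecewise linear, with linearly independent active vectors (Yuan and Lin 2007; Tibshirani 2013). A *piece* is a maximal open interval of $\theta$ with a constant nonempty set of active vectors. Put

$$\theta_L=\Delta/(2T).$$

*Lemma 1.* The function $y$ is convex, and differentiable on $(0,1)$. There $y'(x)=-\theta/\theta_L$, where $\hat g(xT)=\hat g_\theta$. On a piece, the curvature is a constant multiple, common to all pieces, of

$$\Psi=\frac{h^2}{(\theta^2+\theta_L^2)^{3/2}}, \tag{3}$$

where $h$ is the distance from $0$ to the affine hull of the active vectors.

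Differentiability is known for the lasso (van den Berg and Friedlander 2008). Since $\Psi$ decreases in $\theta$ on each piece, the curvature rule is understood to return the lower endpoint of a piece at which the one-sided limit of $\Psi$ is largest.

*Theorem 1.* For every penalty and every data vector, the slope rule returns $\hat g=\hat g_{\theta_L}$. For every vector $f$,

$$\|\hat g-f\|\ \ge\ \tfrac12\big(\|\hat Y-f\|-\|f\|\big). \tag{4}$$

The first assertion is the chord construction familiar from elbow detection (Satopää et al. 2011). Inequality (4) is an obstruction that no choice of penalty avoids. If the error of the unregularized fit exceeds the signal, the slope rule retains at least half of the excess.

## 3. CONSISTENCY OF THE L-CURVE CRITERION

The analysis combines a limit shape for the whole curve, an exact description of the piece on which the model is correct, and formula (3). A rule *selects exactly* if its selected set equals $S$ with probability tending to one.

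### 3.1 Limit Shape of the Curve

The first result is deterministic and concerns any sequence of penalties and data vectors.

*Assumption 1.* Let $\Pi$ be the orthogonal projection on a linear space containing $\{P<\infty\}$. There are a decomposition $\Pi Y=g_0+u$, with $N=\|u\|^2>0$, and a number $\nu$ such that

1. $P(g_0)=o(T)$, $\langle g_0,u\rangle=o(N)$, and $\|\Pi Y-\hat Y\|^2=o(N)$;
2. $\langle g,u\rangle\le\nu P(g)$ for all $g$, and $\nu T/N\to1$.

Here $g_0$ plays the role of the signal and $u$ that of the fitted noise. The second condition says that the noise is spread evenly over the components that fit it.

*Theorem 2.* Suppose that Assumption 1 holds and $\|g_0\|^2/N\to\rho\in[0,\infty)$. Then

$$y(x)\to(1-x)^2/(1+\rho),\qquad 0<x\le1 .$$

The fit chosen by each of the following rules satisfies $\|\hat g-g_0-x^*u\|^2=o(N)$.

1. Slope rule: $x^*=(1-\rho)_+/2$, and $\theta/\nu\to(1+\rho)/2$.
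2. Distance rule: $x^*$ is the root in $(0,1)$ of $(1+\rho)^2x=2(1-x)^3$.
3. Root rule, if $\rho>0$: $x^*=0$, and $\theta/\nu\to\sqrt{1+\rho}$.

The limit curve is a vertical segment followed by a parabola. The segment fits the signal, and the parabola fits the noise.

### 3.2 Nonnegative Garrote With P-Splines

We condition on the design, allow $f$ to depend on $n$, and write $A=\|f\|^2$.

*Assumption 2.*

1. The errors are iid and independent of the design. They have a fixed sub-Gaussian law with mean $0$ and variance $\sigma^2>0$.
2. The set $S$ is fixed, with $s\ge1$ elements. The matrix $(\langle f_j,f_l\rangle/A)_{j,l\in S}$ has a positive definite limit.

Let $E_j$ be the space of centered splines in the $j$th covariate, of fixed degree $q$ on $K$ equal intervals. Denote its dimension by $m=K+q-1$ and its projection by $\Pi_j$. The initial estimates $z_j\in E_j$ minimize

$$\Big\|Y-\sum_jg_j\Big\|^2+\sum_jJ_j(g_j),$$

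which is the problem solved by backfitting. Here $J_j(g)$ is a nonrandom multiple $\lambda_j\ge0$ of the sum of squared $k$th differences of the B-spline coefficients, with $k\geq1$.

*Assumption 3.*

1. $m\to\infty$, $\log d=o(m)$, and $m=o(A)$.
2. For a constant $\kappa>0$, $\|\sum_jg_j\|^2\ge\kappa\sum_j\|g_j\|^2$ for all $g_j\in E_j$.
3. $\operatorname{tr}(\Pi_j\Pi_l)=o(m)$, uniformly in $j\notin S$ and $l\in S$.
4. $J_j(g)\le\eta_n\|g\|^2$ on every $E_j$, where $\eta_n\to0$. For $j\in S$ there is $f_j^\circ\in E_j$ with $\|f_j-f_j^\circ\|^2=o(m)$ and $J_j(f_j^\circ)=O(m)$.

These conditions allow dependent covariates.

*Lemma 2.* Let the covariate vectors be iid on $[0,1]^d$. Suppose, with constants free of $n$, that the univariate densities are bounded away from zero, the univariate and bivariate densities are bounded, and

$$\operatorname{var}\sum_jg_j(X_j)\ge\kappa_0\sum_j\operatorname{var}g_j(X_j)$$

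for some $\kappa_0>0$ and all bounded $g_j$. Let the components be uniformly Lipschitz. If $K^3/n\to\infty$, $dK\log n=o(n)$, and $\max_j\lambda_jK/n\to0$, then Assumptions 3.2–3.4 hold with probability tending to one.

Under Assumptions 2 and 3, $\|z_j-f_j\|^2$ is of exact order $m$. We say that a rule has the *oracle property* if it selects exactly and

$$\sum_{j\in S}\|\hat c_jz_j-z_j\|^2=o_P(m).$$

Such a rule is equivalent to keeping the relevant initial estimates and discarding the others. Put

$$\rho_n=A/(\sigma^2dm),$$

the ratio of signal energy to fitted noise energy.

*Theorem 3.* Let Assumptions 2 and 3 hold.

1. If $d$ is fixed, the slope rule is inconsistent: $\Pr(\|\hat g-f\|^2\ge cA)\to1$ for some $c>0$.

Suppose now that $d\to\infty$.

2. The curvature rule has the oracle property. So does the root rule if $\liminf\rho_n>0$.
3. If $\liminf\rho_n>1$, the slope rule selects exactly. It then has the oracle property if and only if $d^2m/A\to\infty$.
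4. If $\rho_n\to\rho<1$, the fraction of irrelevant components selected by the slope rule tends to one, and $\|\hat g-f\|^2/(\sigma^2dm)\to(1-\rho)^2/4$, both in probability.
5. The distance rule selects exactly if $\liminf s(1+\rho_n)^2/(2d)>1$. If the upper limit of this ratio is below one, it selects an irrelevant component with probability tending to one.

### 3.3 Arbitrary Initial Estimators

The success of the curvature rule does not depend on splines or on an error distribution. Once an irrelevant $z_j$ becomes active, $h\le\|z_j\|$ in (3), so the curvature collapses. This gives a deterministic result.

*Theorem 4.* Let Assumption 2.2 hold. Let the $z_j$ be any linearly independent initial estimates with $\max_j\|z_j-f_j\|\le\delta_n\|f\|$, where $\delta_n\to0$. Suppose that

$$\|\varepsilon\|=O(\|f\|),\qquad \max_{j\in S}|\langle f_j,\varepsilon\rangle|=O(\delta_nA),\qquad T\to\infty,\qquad T=o(\delta_n^{-5/3}).$$

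Then, for all large $n$, the curvature rule selects $S$, and $\max_j\|\hat c_jz_j-f_j\|=O(\delta_n\|f\|)$.

The quantity $T$ is observable: it is the sum of the shrinkage factors at $\theta=0$. Theorem 3 of Antoniadis, Gijbels, and Verhasselt (2012) requires $\theta/n$ to dominate $\delta_n$ and gives the slower rate $\theta/n$. Here the rule does not know $\delta_n$ and preserves that rate.

### 3.4 More Parameters Than Observations

We turn to the group lasso in settings where the unregularized fit interpolates.

*Assumption 4.* The covariate vectors are iid with independent coordinates, and one of the following holds.

1. *Additive case.* The coordinates have densities on $[0,1]$ lying between two positive constants, and the $E_j$ are the spline spaces above. Moreover $\log d=o(m)$, $m\log^2(nd)=o(n)$, and $n\log n=o(dm)$. Put $\nu=\sigma\sqrt m$ and $\omega=1$.
2. *Linear case.* The coordinates are standard normal, $E_j$ is spanned by the centered $j$th covariate, and $\log d/\log n\to a\in(1,\infty)$. Put $\nu=\sigma\sqrt{2(a-1)\log n}$ and $\omega=\sqrt{a/(a-1)}$.

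*Theorem 5.* Let Assumptions 2.1 and 4 hold, and let $\|f\|^2/(n\sigma^2)\to\rho\in(0,\infty)$ in probability.

1. Suppose that $P(f)=o_P(n/\nu)$; the set $S$ may grow. For the slope, distance, and root rules, $\|\hat g-f\|^2/(n\sigma^2)\to(x^*)^2$ in probability, with $x^*$ as in Theorem 2. Thus the slope rule is consistent if and only if $\rho\ge1$, the distance rule for no $\rho$, and the root rule for every $\rho$.

Suppose now that $S$ and its nonconstant component functions are fixed. In the linear case let these functions be linear. In the additive case let them be Hölder of order $\alpha\le q+1$, with $n^{1/(2\alpha+1)}=O(m)$. Then part 1 applies, and the following also hold.

2. Put $\tau=(1+\rho)/2$ for the slope rule and $\tau=\sqrt{1+\rho}$ for the root rule. If $\tau>\omega$, the rule selects exactly and $\|\hat g-f\|^2=O_P(\nu^2)$. If $\tau<\omega$, it selects an irrelevant component with probability tending to one.
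3. In the linear case, the curvature rule selects exactly and $\|\hat g-f\|^2=O_P(\log n)$, for every $\rho$ and $a$.

In the additive case with $m\asymp n^{1/(2\alpha+1)}$, the root rule therefore selects exactly at every fixed signal-to-noise ratio. It also attains the optimal rate $n^{-2\alpha/(2\alpha+1)}$ of Stone (1985) for $\|\hat g-f\|^2/n$.

## 4. EXAMPLES

### 4.1 Example 1

Take least squares initial estimates in mutually orthogonal spaces. Then $T=d$, and the slope rule gives exactly

$$\hat c_j=\Big(1-\frac{\sum_l\|z_l\|^2}{2d\,\|z_j\|^2}\Big)_+ .$$

A component survives if and only if it carries more than a fraction $1/(2d)$ of the explained sum of squares. Its statistical significance plays no role.

### 4.2 Example 2

In the setting of Lemma 2, take fixed components satisfying Assumption 2 and $K\asymp\sqrt n$, the choice of Antoniadis, Gijbels, and Verhasselt (2012). Let $d\to\infty$ with $d=o(\sqrt n/\log n)$. The curvature and root rules have the oracle property throughout this range. The slope rule has it if and only if $d/n^{1/4}\to\infty$. The distance rule stops selecting exactly when $d$ passes a constant multiple of $n^{1/3}$.

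### 4.3 Example 3

Consider the lasso with $d=n^2$ independent Gaussian covariates and a fixed sparse signal. The threshold for exact selection is $\rho=2\sqrt2-1$ for the slope rule and $\rho=1$ for the root rule. The curvature rule selects exactly for every $\rho>0$.

## 5. FURTHER DISCUSSION AND CONCLUSIONS

In the settings studied here, the L-curve contains enough information to find the true model, but the way it is read matters. For the garrote and the lasso, the curvature can be computed exactly from (3) at the knots of the path, so no shortcut is needed. If a tangent is preferred, it should be drawn after taking the square root of the vertical coordinate.

The results have several limits.

- They concern linear axes standardized over the whole path. Logarithmic axes are not covered. A truncated grid changes $\Delta$ and $T$, so the theorems do not predict simulation results obtained on such a grid.
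- Exact selection is proved for a fixed number of components that lie well above the noise. We make no claim of optimality for weak signals.
- Theorem 3 uses nonrandom smoothing parameters and undersmoothing. Data-driven smoothing is covered only through Theorem 4.
- Theorem 5 uses independent covariates.
- Selection exactly at the thresholds is not settled.

## SUPPLEMENTARY MATERIALS

We use three standard inequalities.

*Hanson–Wright* (Rudelson and Vershynin 2013). Under Assumption 2.1,
$$\Pr(|\varepsilon'B\varepsilon-\sigma^2\operatorname{tr}B|>v)\le2\exp\{-c\min(v^2/\|B\|_F^2,\ v/\|B\|)\}.$$
Hence, if $m\to\infty$ and $\log d=o(m)$, the deviation is $o_P(m)$ uniformly over any $O(d)$ matrices of bounded norm and rank at most $m$.

*Matrix Chernoff* (Tropp 2012). Consider a sum of independent positive semidefinite $p\times p$ matrices of norm at most $L$, with mean $\mu I$. For $0<\eta<1$, its eigenvalues lie in $[(1-\eta)\mu,(1+\eta)\mu]$, except with probability at most $2p\exp\{-\eta^2\mu/(3L)\}$.

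*Matrix Bernstein* (Tropp 2012). Let $B_i$ be independent centered $p\times p'$ matrices of norm at most $L$, with $\|\sum \mathrm EB_iB_i'\|\le V$ and $\|\sum \mathrm EB_i'B_i\|\le V$. Then
$$\Pr\Big(\Big\|\sum B_i\Big\|>v\Big)\le(p+p')\exp\{-v^2/(2V+2Lv/3)\}.$$

In Sections S.4–S.6, order symbols hold in probability. Deterministic limit statements are applied along almost surely convergent subsequences.

### S.1 Proofs of Lemma 1 and Theorem 1

The optimality conditions for (2) are

$$\langle Y-\hat g_\theta,g\rangle\le\theta P(g)\ \text{ for all } g,\quad\text{with equality at } g=\hat g_\theta. \tag{5}$$

The function $R$ is convex, and $R(t)>R(T)$ for $t<T$. It is therefore strictly decreasing on $[0,T]$, and $P(\hat g(t))=t$. A number $-2\theta$ is a subgradient of $R$ at $t\in(0,T)$ exactly when $\hat g(t)=\hat g_\theta$. The equality in (5) then determines $\theta$. Hence $R'=-2\theta$ and $y'=-\theta/\theta_L$.

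On a piece, let $Z_I$ be the matrix of active vectors and $G_I=Z_I'Z_I$. The coefficients are $G_I^{-1}(Z_I'Y-\theta\mathbf 1)$. Since $h^2=\min\{c'G_Ic:\mathbf 1'c=1\}$,
$$dt/d\theta=-\mathbf 1'G_I^{-1}\mathbf 1=-1/h^2 .$$
Thus $y''=2h^2T^2/\Delta$, which gives (3).

For Theorem 1, $x+y$ equals $(2/\Delta)\{R(t)/2+\theta_Lt\}$ up to an additive constant. This proves the first assertion. Taking $g=\hat Y$ in (5) and using $\langle Y,\hat Y\rangle=\Delta$ gives $\langle\hat g,\hat Y\rangle\ge\Delta/2$. Hence
$$\|\hat g-f\|\,\|\hat Y\|\ge\tfrac12\|\hat Y\|^2-\langle f,\hat Y\rangle=\tfrac12\big(\|\hat Y-f\|^2-\|f\|^2\big).$$
Now use $\|\hat Y\|\le\|\hat Y-f\|+\|f\|$. ∎

### S.2 Proof of Theorem 2

Put $v=\Pi Y-\hat g(xT)$. Assumption 1 gives, uniformly in $x\in[0,1]$,
$$\|v\|^2=\Delta y(x)+o(N),\qquad \langle v,u\rangle\ge(1-x)N-o(N).$$
Expanding $\|v-(1-x)u\|^2$ yields

$$0\le\|\hat g(xT)-g_0-xu\|^2\le\Delta y(x)-(1-x)^2N+o(N). \tag{6}$$

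This step does not require $\|g_0\|^2/N$ to be bounded.

For fixed $x>0$, put $x'=x-P(g_0)/T$ and $g=(1-x')g_0+x'\hat Y$. For large $n$ we have $P(g)\le xT$, and
$$\Pi Y-g=(1-x')u+x'(\Pi Y-\hat Y).$$
Thus $\Delta y(x)\le(1-x)^2N+o(N)$. Since $\hat Y$ is also the projection of $\Pi Y$ on the cone,
$$\Delta=\|\Pi Y\|^2-\|\Pi Y-\hat Y\|^2=(1+\rho+o(1))N.$$
This proves the limit shape.

Each of the three criteria is continuous in $(x,y)$ and strictly increasing in $y\geq0$. By (6), every limit point of the chosen pairs $(\hat x,\hat y)$ lies on or above the parabola. By the limit shape, its criterion value is at most the minimum along the parabola over $[0,1]$. Differentiation shows that this minimum is attained only at the stated $x^*$. Hence
$$(\hat x,\hat y)\to\big(x^*,(1-x^*)^2/(1+\rho)\big),$$
and (6) gives the assertion about $\hat g$.

The value of $\theta$ for the slope rule follows from Theorem 1. For the root rule, $0<\hat y<1$ eventually, so the minimum is interior. Lemma 1 then gives

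$$\theta=2\theta_L\sqrt{\hat y}, \tag{7}$$

and hence $\theta/\nu\to\sqrt{1+\rho}$. ∎

### S.3 The True Piece and the Proof of Theorem 4

Let $Z$ have columns $z_j$, $j\in S$. Put
$$G=Z'Z,\qquad b=G^{-1}Z'Y,\qquad r=Y-Zb,\qquad w=ZG^{-1}\mathbf 1,$$
$$\theta_-=\max_{j\notin S}\frac{\langle z_j,r\rangle_+}{1-\langle z_j,w\rangle},\qquad \theta_+=\sup\{\theta:\ b-\theta G^{-1}\mathbf 1>0\}.$$
An empty maximum is zero.

*Lemma 3.* Let Assumption 2.2 hold and let the $z_j$ be linearly independent. Suppose that $\max_j\|z_j-f_j\|^2=o(A)$, $b\to\mathbf 1$, and $\max_{j\notin S}|\langle z_j,r\rangle|=o(A)$. Then $\|w\|^2\asymp1/A$, $\max_{j\notin S}|\langle z_j,w\rangle|\to0$, and $\theta_+\ge cA$ for some $c>0$. For large $n$:

1. If $\theta_-\le\theta<\theta_+$, the selected set is $S$, with $\hat c_S=b-\theta G^{-1}\mathbf 1$ and residual $r+\theta w$. If $\theta<\theta_-$, an irrelevant component is selected.
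2. If $\theta_L=o(A)$ and $(1+\theta_-/\theta_L)^3\max_{j\notin S}\|z_j\|^2=o(A)$, the curvature rule returns $\theta_-$.

*Proof.* The matrix $G/A$ has a positive definite limit. This gives the initial assertions, and also $\theta_-=o(A)$.

For $\theta<\theta_+$, the positive vector $b-\theta G^{-1}\mathbf 1$ solves the problem restricted to $S$. It solves the full problem exactly when $\langle z_j,r+\theta w\rangle\le\theta$ for all $j\notin S$, that is, when $\theta\ge\theta_-$. This proves part 1.

On the piece $(\theta_-,\theta_+)$ we have $h^2=\|w\|^{-2}\asymp A$. The limit of $\Psi$ at $\theta_-$ is therefore of order $A/(\theta_-+\theta_L)^3$. Every lower piece has an irrelevant active vector, so $\Psi\le\max_{j\notin S}\|z_j\|^2/\theta_L^3$ there. Every higher piece has $h^2=O(A)$ and $\theta\ge cA$, so $\Psi=O(A^{-2})$ there. Under the conditions of part 2, both bounds are of smaller order. ∎

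*Proof of Theorem 4.* We have $Y-Z\mathbf 1=\varepsilon-\sum_{j\in S}(z_j-f_j)$. The hypotheses and the Cauchy–Schwarz inequality give $\|Z'(Y-Z\mathbf 1)\|=O(\delta_nA)$. Hence $b=\mathbf 1+O(\delta_n)$.

Since $\|r\|\le\|Y\|=O(\sqrt A)$, we have $\max_{j\notin S}|\langle z_j,r\rangle|=O(\delta_nA)$, so $\theta_-=O(\delta_nA)$. Also $\|Zb\|^2\le\Delta\le\|Y\|^2$, so $\theta_L\asymp A/T=o(A)$. The second quantity in Lemma 3.2 is
$$O\{(1+\delta_nT)^3\delta_n^2A\}=o(A).$$
The rule therefore returns $\theta_-$, where the selected set is $S$ and $\hat c_S=\mathbf 1+O(\delta_n)$. ∎

### S.4 Proof of Theorem 3

**Step 1: the initial estimates.** Let $L:\bigoplus_jE_j\to\mathbb R^n$ be the sum map. Put $M=L'L$, so that $M\succeq\kappa I$. Let $J$ be the block diagonal operator of the penalties, so that $0\preceq J\preceq\eta_nI$. The vector of initial estimates is
$$\mathbf z=(M+J)^{-1}L'Y,\qquad\text{with}\quad \|(M+J)^{-1}L'\|\le\kappa^{-1/2}.$$
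Thus $z_j=H_jY$, where $H_j$ has range in $E_j$ and norm at most $\kappa^{-1/2}$. Its trace is that of the $j$th diagonal block of $I-(M+J)^{-1}J$. Hence $\operatorname{tr}H_j=m(1+O(\eta_n))$, and
$$m(1-o(1))\le(\operatorname{tr}H_j)^2/m\le\|H_j\|_F^2\le m/\kappa .$$
For $j\notin S$ and $l\in S$, Assumption 3.3 gives
$$|\operatorname{tr}H_j'H_l|\le\|\Pi_j\Pi_l\|_F\,\|H_lH_j'\|_F=o(m).$$

Let $\mathbf f^\circ=(f_j^\circ)$, with zero entries outside $S$. Then
$$(M+J)^{-1}L'f-\mathbf f^\circ=(M+J)^{-1}\{L'(f-L\mathbf f^\circ)-J\mathbf f^\circ\},$$
and $\|J\mathbf f^\circ\|^2\le\eta_n\sum_jJ_j(f_j^\circ)=o(m)$. It follows that $\sum_j\|H_jf-f_j\|^2=o(m)$.

Put $e_j=z_j-f_j$. The Hanson–Wright inequality, with a sub-Gaussian union bound for the linear terms, gives uniformly

$$\|e_j\|^2\asymp m,\qquad\langle e_j,\varepsilon\rangle=\sigma^2m+o(m),\qquad\langle e_j,e_l\rangle=o(m)\quad(j\notin S,\ l\in S). \tag{8}$$

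In particular the $z_j$ are nonzero, and so they are linearly independent by Assumption 3.2.

**Step 2: the true piece.** For $j,l\in S$,
$$\langle f_j,\varepsilon\rangle=O(\sqrt A),\qquad \langle f_j,e_l\rangle=O(\sqrt A)+o(\sqrt{Am}).$$
Together with (8) and $m=o(A)$, this gives $\|Z'(Y-Z\mathbf 1)\|=o(\sqrt{Am})$. Hence
$$\|b-\mathbf 1\|=o(\sqrt{m/A}),\qquad\Big\|r-\varepsilon+\sum_{l\in S}e_l\Big\|=o(\sqrt m).$$
By (8), $\langle z_j,r\rangle=\sigma^2m(1+o(1))$ uniformly in $j\notin S$. Lemma 3 applies, and for $d>s$,

$$\theta_-=\sigma^2m(1+o(1)). \tag{9}$$

Moreover $\|G^{-1}\mathbf 1\|\asymp1/A$, and $\|z_j\|^2\asymp A$ for $j\in S$. A rule whose parameter lies in $[\theta_-,\theta_+)$ with probability tending to one therefore has the oracle property if and only if

$$\theta^2=o(Am). \tag{10}$$

**Step 3: the end of the path.** Let $\Pi$ project on $\sum_jE_j$, which has dimension $dm$. Then $\Pi Y-\sum_jz_j=LM^{-1}J\mathbf z$. The norm of this vector is at most
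$$\kappa^{-1/2}\big(\|J\mathbf f^\circ\|+\eta_n\|\mathbf z-\mathbf f^\circ\|\big)=o(\sqrt{dm}).$$
As $\hat Y$ is the point of the cone nearest to $\Pi Y$,

$$\Big\|\Pi Y-\sum_jz_j\Big\|^2+\|\Pi Y-\hat Y\|^2=o(dm). \tag{11}$$

Write $\hat Y=\sum_jc_jz_j$. Assumption 3.2, (8), and (11) give $\sum_j(c_j-1)^2=o(d)$. Hence $T=d(1+o(1))$.

Put $g_0=Zb$ and $u=\Pi r$. These vectors are orthogonal, $\|g_0\|^2=A(1+o(1))$, and $\|u-\Pi\varepsilon\|=O(\sqrt m)$. Thus $N=\sigma^2dm(1+o(1))$ if $d\to\infty$, and $N=o(A)$ if $d$ is fixed. In both cases

$$\Delta=(A+\sigma^2dm)(1+o(1)),\qquad\theta_L=\tfrac12\sigma^2m(1+\rho_n)(1+o(1)). \tag{12}$$

If $d\to\infty$, then $\theta_L=o(A)$, and Assumption 1 holds with $\nu=\max_j\langle z_j,r\rangle$. On the true piece, $u\perp w$ gives

$$\Delta y=N+\theta^2\|w\|^2-\|\Pi Y-\hat Y\|^2. \tag{13}$$

**Step 4: the slope rule.** Let $d$ be fixed, so that $\theta_L\asymp A$, and take $j\in S$. If $j$ is selected, then
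$$\theta_L=\langle z_j,Y-\hat g\rangle\le\|z_j\|\,\|f-\hat g\|+o(A).$$
If it is not, then $\|\hat g-Z\mathbf 1\|^2\ge\kappa\|z_j\|^2$. Either way $\|\hat g-f\|^2\ge cA$, which proves part 1.

Part 3 follows from (9), (10), and (12), because then $\theta_-<\theta_L<\theta_+$ and $\theta_L\asymp A/d$.

For part 4, Theorem 2 and $\|g_0-f\|^2=O(m)=o(N)$ give the limit of the error. With (11), the same theorem gives
$$\Big\|\hat g-\sum_{j\in S}z_j-x^*\sum_{j\notin S}z_j\Big\|^2=o(dm).$$
Assumption 3.2 and (8) yield $\sum_{j\notin S}(\hat c_j-x^*)^2=o(d)$. Since $x^*>0$, only $o(d)$ of these coefficients vanish.

**Step 5: the curvature and root rules.** By (9) and (12), $\theta_-/\theta_L=O(1)$. Lemma 3.2 shows that the curvature rule returns $\theta_-$, which satisfies (10).

For the root rule, put $D=\sqrt{\Delta\hat y}$ and $\psi=\sqrt{\Delta/N}$. By (12), $\psi$ exceeds a constant larger than one. Compare the chosen point with the fit $g_0$, whose penalty is $t_0=\mathbf 1'b=O(1)$. Together with (6), this gives

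$$1-\hat x-o(1)+\psi\hat x\ \le\ D/\sqrt N+\psi\hat x\ \le\ 1+\psi t_0/T. \tag{14}$$

Thus $\hat x\to0$. Also $\hat x\ne0$, since the middle expression equals $\psi$ at $x=0$. So (7) applies and gives $\theta=D\sqrt\Delta/T$. The left inequality in (14) now yields
$$\theta\ge(1-o(1))\psi N/T>\theta_-.$$

By (12), $N\Delta/T^2=o(Am)$ and $\Delta/T^2=o(A)$. The right inequality in (14) therefore gives
$$\theta\le\sqrt{N\Delta}/T+t_0\Delta/T^2=o(A).$$
Hence $\theta$ lies on the true piece. By (13),
$$\theta^2\le(N+\theta^2\|w\|^2)\Delta/T^2=o(Am)+o(\theta^2).$$
This is (10), and part 2 follows.

**Step 6: the distance rule.** The criterion $x^2+y^2$ is strictly convex in $x$. Its derivative has the sign of $x-y\theta/\theta_L$. At $\theta_-$, relations (9), (12), and (13) give
$$x=(s/d)(1+o(1)),\qquad y\theta/\theta_L=2(1+\rho_n)^{-2}(1+o(1)).$$
If the upper limit in part 5 is below one, the derivative is negative there. The minimizer then has $\theta<\theta_-$.

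If the lower limit exceeds one, the derivative is positive there. At $\theta=c_1A$, with $c_1>0$ small enough that $c_1A<\theta_+$, (13) bounds $y$ away from zero, while $\theta/\theta_L\to\infty$. The derivative is negative at this second point. The minimizer lies between the two points, on the true piece. ∎

### S.5 Proof of Lemma 2

A univariate spline satisfies $\|g_j\|_\infty^2\le CK\,\mathrm Eg_j^2$. By the variance condition, an additive spline with intercept then satisfies $\|g\|_\infty^2\le CdK\,\mathrm Eg^2$. The matrix Chernoff inequality shows that empirical and population second moments agree up to a factor $1+o(1)$, uniformly on this space. Minimizing over the intercept gives the same for variances. This proves Assumption 3.2.

In population orthonormal bases, the empirical and population cross-correlation matrices of two spline spaces then differ by $o(1)$ in operator norm. The population matrix has squared Frobenius norm at most $\iint p_{jl}^2/(p_jp_l)\le C$, where $p_j$ and $p_{jl}$ are the marginal densities. Hence $\|\Pi_j\Pi_l\|_F\le C+o(\sqrt m)$, which is Assumption 3.3.

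By stability of B-splines, the coefficient vector of $g$ has squared norm at most $CK\|g\|^2/n$. Thus $J_j(g)\le C(\lambda_jK/n)\|g\|^2$.

Finally, extend $f_j$ to a Lipschitz function on the line, and take as coefficients its values at the centers of the B-splines. The resulting spline has uniform error $O(1/K)$ and coefficient differences $O(1/K)$. Its centered version satisfies
$$\|f_j-f_j^\circ\|^2+J_j(f_j^\circ)=O(n/K^2+\lambda_j/K)=o(m).\qquad ∎$$

### S.6 Proof of Theorem 5

Let $\Pi$ project on the space $E$ of centered vectors. We first establish three facts.

- **(a)** $\max_j\|\Pi_jv\|\ge(1-o(1))\,\nu\|v\|/(\sigma\sqrt n)$, uniformly in $v\in E$.
- **(b)** Some $u\in E$ satisfies $\|u-\Pi\varepsilon\|^2=o(n)$ and $\max_j\|\Pi_ju\|\le(1+o(1))\nu$.
- **(c)** In the setting of parts 2 and 3, $\max_{j\notin S}\|\Pi_j\varepsilon\|=(\omega+o(1))\nu$ and $\max_{j\in S}\|\Pi_j\varepsilon\|=O(\nu)$. Moreover $\|\Pi_j\Pi_l\|\to0$ for distinct $j,l\in S$, and $\max_{j\notin S}\|\Pi_jQ\|\to0$. Here $Q$ projects on the span of the $E_l$ and $f_l$, $l\in S$.

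**The additive case.** Let $\Phi_j$ be the $n\times m$ matrix of a spline basis that is centered and orthonormal under the law of $X_j$. Its rows have squared norm at most $Cm$. Apply the matrix Chernoff inequality to this basis together with the constant. Except with probability $o(1/d)$, all singular values of $\Pi\Phi_j$ exceed $\sqrt{n/2}$, and so $\Pi_j$ has rank $m$.

The matrix $\mathrm E\Pi_j$ commutes with permutations and annihilates constants. It therefore equals $(1+o(1))(m/n)\Pi$. The $\Pi_j$ are independent and $dm/(n\log n)\to\infty$, so the Chernoff inequality gives
$$\sum_j\Pi_j\succeq(1-o(1))(dm/n)\Pi.$$
This proves (a). The Hanson–Wright inequality gives $\|\Pi_j\varepsilon\|=(1+o(1))\nu$ uniformly. This proves (b), with $u=\Pi\varepsilon$, and the first part of (c).

For the rest of (c), condition on the covariates in $S$, and let $U$ be an orthonormal basis of the range of $Q$. For $j\notin S$, apply the Bernstein inequality to $U'\Phi_j$, with $L=O(\sqrt m)$ and $V=O(m)$. It yields
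$$\max_{j\notin S}\|\Pi_jQ\|=O\{\sqrt{m/n}\,\log(nd)\}=o(1).$$
The same argument treats two indices in $S$.

**The linear case.** Facts of type (a) and (b) are known in the study of basis pursuit (Wojtaszczyk 2010; Wang, Donhauser, and Yang 2022). We give direct proofs.

The $x_j$ are independent and uniform on the unit sphere of $E$. For a fixed unit vector $v\in E$ and $c>0$,

$$\Pr\big(\sqrt n\,|\langle x_j,v\rangle|>\sqrt{2c\log n}\big)=n^{-c+o(1)}. \tag{15}$$

Since $\|\Pi\varepsilon\|^2=n\sigma^2(1+o(1))$, this gives (c) and $\max_{j\ne l}|\langle x_j,x_l\rangle|\to0$. It also shows that, for each fixed $k_0$, the $k_0$th largest of the $|\langle x_j,\varepsilon\rangle|$ is $(\omega+o(1))\nu$.

Fix a small $\eta>0$ and put $\ell=\nu/\sigma$. By (15), the probability that $\sqrt n|\langle x_j,v\rangle|\le(1-\eta)\ell$ for every $j$ is at most $\exp(-n^{1+c})$, for some $c>0$. A union bound over a $1/n$-net of size at most $(3n)^n$ proves (a), after letting $\eta\to0$.

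For (b), put $e=\Pi\varepsilon/\|\Pi\varepsilon\|$, $\xi_j=\sqrt n\langle x_j,e\rangle$, and
$$W=\{j:|\xi_j|>(1+\eta)\ell\}.$$
By (15), $|W|\le n^{1-c}$ for some $c>0$, with probability tending to one. Given $\varepsilon$ and all $\xi_j$, the normalized components $v_j$ of $x_j$ orthogonal to $e$ are independent and uniform. The Gram matrix of $(v_j)_{j\in W}$ tends to the identity in operator norm, since $|W|=o(n)$ (Davidson and Szarek 2001).

There is therefore a vector $v$ in the span of $(v_j)_{j\in W}$ with
$$\langle x_j,v\rangle=\langle x_j,\varepsilon\rangle\quad(j\in W),\qquad \|v\|^2=O(n^{1-c}\log n).$$
It is conditionally independent of the other $v_j$, so
$$\max_{j\notin W}|\langle x_j,v\rangle|=O\big(\|v\|\sqrt{\log n/n}\big)=o(1).$$
Take $u=\Pi\varepsilon-v$, and let $\eta\to0$ sufficiently slowly.

**Proof of part 1.** The dual norm of $P$ is $\max_j\|\Pi_j\cdot\|$. By (a), $\hat Y=\Pi Y$ and

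$$P(v)\le(1+o(1))\sigma\sqrt n\,\|v\|/\nu,\qquad v\in E. \tag{16}$$

Put $g_0=\Pi Y-u$. Then $\|g_0-f\|^2=o(n)$, $N=n\sigma^2(1+o(1))$, and $\langle g_0,u\rangle=o(n)$. By (16), $P(g_0)=o(n/\nu)$ and
$$T\le P(g_0)+P(u)\le(1+o(1))N/\nu.$$
Conversely, (b) gives $(1+o(1))\nu T\ge\langle\hat Y,u\rangle=N+o(n)$. Assumption 1 therefore holds with $(1+o(1))\nu$ in place of $\nu$, and Theorem 2 applies.

**Proof of part 2.** We have $\|f_j-\Pi_jf_j\|=O(\nu)$, by spline approximation in the additive case and trivially in the linear case. With (16), this gives $P(f)=O(\sqrt n)=o(n/\nu)$. Part 1 applies, and Theorem 2 gives $\theta=(\tau+o(1))\nu$.

We use the primal–dual witness argument (Wainwright 2009). For any $\theta=O(\nu)$, let $\tilde g=\sum_{j\in S}\tilde g_j$ solve the problem restricted to $S$. Then $\|\Pi_j(Y-\tilde g)\|\le\theta$ for $j\in S$, so
$$\Big\|\Pi_j\sum_{l\in S}(\tilde g_l-\Pi_lf_l)\Big\|=O(\nu),\qquad j\in S.$$
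By the near orthogonality in (c), $\|\tilde g_j-f_j\|=O(\nu)=o(\sqrt n)$. In particular, every $\tilde g_j$ is nonzero. Since $f-\tilde g$ lies in the range of $Q$,
$$\max_{j\notin S}\|\Pi_j(Y-\tilde g)\|=(\omega+o(1))\nu .$$

If $\tau>\omega$, this maximum is strictly below $\theta$. Then $\tilde g$ solves the full problem. All solutions have the same residual, so all vanish outside $S$. If $\tau<\omega$, the optimality conditions fail, and no solution is supported in $S$.

**Proof of part 3.** Put $\tau=(1+\rho)/2$, so that $\theta_L=(\tau+o(1))\nu$, and define
$$\Psi_0=s^{-1}(\omega^2+\tau^2)^{-3/2}\nu^{-3}.$$
The $x_j$ are nearly orthogonal. Hence $h^2=(1+o(1))/|I|$, uniformly over active sets $I$ of bounded size.

For each fixed $\eta>0$, the proof of part 2 shows that the support is $S$ throughout $(\omega+\eta)\nu\le\theta\le(\omega+2\eta)\nu$. Consequently $\sup\Psi\ge(1-o(1))\Psi_0$.

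Choose a constant integer $k_0>s$ and a constant $C$ such that
$$\min(k_0\tau^3,\ C^3)>2s(\omega^2+\tau^2)^{3/2}.$$
A piece with at least $k_0$ active vectors has $h^2\le(1+o(1))/k_0$, as is seen by averaging $k_0$ of them. Every piece has $h\le1$. Thus $\Psi\le\Psi_0/2$ on any piece that has at least $k_0$ active vectors or has lower endpoint above $C\nu$. A maximizing piece therefore has an active set $I$ with $|I|<k_0$, and a lower endpoint $\theta\le C\nu$.

At this endpoint the solution is supported in $I$. The optimality conditions on $I\cup S$, with near orthogonality, show that all its coefficients in the $x_j$ are within $O(\nu)$ of the true ones. Its support therefore contains $S$, and $\|\hat g-f\|=O(\nu)$.

For $j\notin I$ it follows that $|\langle x_j,\varepsilon\rangle|\le\theta+o(\nu)$. At least one of the $k_0$ largest of these inner products has its index outside $I$, so $\theta\ge(\omega-o(1))\nu$. Consequently
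$$\Psi\le(1+o(1))(s/|I|)\Psi_0 .$$
Comparison with the lower bound on $\sup\Psi$ forces $|I|=s$. Hence $I=S$. ∎
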